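# A SHORT PROOF OF THE DEGREES-OF-FREEDOM FORMULA FOR TOTAL VARIATION MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk estimation for least squares with an isotropic total variation (TV) penalty requires the degrees of freedom (DOF) of the fit. Xue and Blu stated a closed form for the DOF under a null-space condition on the design matrix and the cosupport of the minimizer. We give a short proof of their formula, with one sign corrected, for almost every observation and every minimizer satisfying that condition. The proof differentiates the optimality condition on each of the finitely many sets of observations that share a cosupport. It never shows that the support is stable, and its only non-elementary tool is Rademacher's theorem. Under the same condition, the formula also holds wherever a choice of minimizers is differentiable. Two examples show that the sign correction and the exceptional null set are necessary.

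***Index Terms***— Degrees of freedom, Stein's unbiased risk estimate (SURE), total variation, Rademacher's theorem.

## 1. INTRODUCTION

Let $\mathbf y\in\mathbb R^M$ be observed in the linear model

$$\mathbf y=\mathbf A\mathbf x_0+\mathbf b, \tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ is fixed and $\mathbf b$ is noise. For $\lambda>0$, TV regularization [1] estimates the image $\mathbf x_0$ by

$$\mathbf x^\star\in\arg\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf A\mathbf x\|^2+\lambda f(\mathbf x),\qquad f(\mathbf x)=\sum_{n=1}^N\sqrt{(\mathbf D_1\mathbf x)_n^2+(\mathbf D_2\mathbf x)_n^2}. \tag{2}$$

Here $\mathbf D_1,\mathbf D_2\in\mathbb R^{N\times N}$ take horizontal and vertical differences, although our proofs apply to any two matrices.

Problem (2) may have several minimizers, but they share one fit $\widehat{\boldsymbol\mu}(\mathbf y)=\mathbf A\mathbf x^\star$, which is Lipschitz in $\mathbf y$. Its Jacobian therefore exists almost everywhere. For $\mathbf b\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M)$, Stein's lemma [2] shows that

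$$\widehat{\mathrm{df}}=\mathrm{Tr}\big(\mathbf J_{\mathbf y}(\widehat{\boldsymbol\mu})\big) \tag{3}$$

is unbiased for the DOF in the sense of Efron [3], and that

$$\mathrm{SURE}=\tfrac1M\|\mathbf y-\widehat{\boldsymbol\mu}\|^2+\tfrac{2\sigma^2}{M}\,\widehat{\mathrm{df}}-\sigma^2 \tag{4}$$

is unbiased for the risk $\frac1M\mathbb E\|\widehat{\boldsymbol\mu}-\mathbf A\mathbf x_0\|^2$.

The trace (3) was computed for the lasso and the generalized lasso in [4, 5]. For isotropic TV, Xue and Blu [6, Theorem 3.1] derive a closed form. They pass to a dual problem, eliminate its multipliers, and differentiate the resulting equation with the support held fixed. They do not justify the existence of the derivative or the fixing of the support.

The closest rigorous work is that of Vaiter, Deledalle, Fadili, Peyré and Dossal [7], whose earlier theory of partly smooth regularizers includes isotropic TV. They show that a solution stays on its active manifold when $\mathbf y$ moves outside a transition set. They then use o-minimal geometry to prove that this set is negligible. Their treatment of the group lasso [8] follows the same plan, using the implicit function theorem and semialgebraic geometry. For disjoint groups, Bellec and Zhang [9] obtain derivative formulas for almost every pair of design and observation. Bellec [10] differentiates optimality conditions almost everywhere for strongly convex penalties, and De Los Reyes [11] proves directional differentiability for uniquely solvable variational inequalities of TV type.

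In this paper we show that support stability can be skipped. The argument rests on two observations. First, under the null-space condition of [6], a minimizer with a given cosupport is a fixed linear function of the fit. Second, an identity that holds on an *arbitrary* set can be differentiated at almost every point of that set, provided both sides are differentiable there. The second fact is classical (compare [12, §3.1.2]), as is the Lipschitz continuity of the fit (compare [5, 8]). Our contribution is to combine them into a proof that needs no dual problem, implicit function theorem, partial smoothness or transition set.

## 2. THE FIT OF TV MINIMIZATION

This section fixes the notation and states three elementary lemmas. All proofs are in Section 5. They take one result from the literature.

**Rademacher's theorem** [12, §3.1.2]. *A Lipschitz map $\mathbb R^M\to\mathbb R^k$ is differentiable outside a set of Lebesgue measure zero.*

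### 2.1. Notations and definitions

Let $\mathbf D_{[n]}\in\mathbb R^{2\times N}$ consist of the $n$-th rows of $\mathbf D_1$ and $\mathbf D_2$. The *cosupport* of $\mathbf x$ is $\{n:\mathbf D_{[n]}\mathbf x=\mathbf 0\}$, and the *support* is its complement.

For $\mathcal J\subseteq\{1,\dots,N\}$, we always write $\mathcal I=\mathcal J^c$. The matrix $\mathbf D_{\mathcal J}$ stacks the rows of $\mathbf D_1$ indexed by $\mathcal J$ above those of $\mathbf D_2$, and $f_{\mathcal J}(\mathbf x)=\sum_{n\in\mathcal J}\|\mathbf D_{[n]}\mathbf x\|$. We define $\mathbf D_{\mathcal I}$ and $f_{\mathcal I}$ likewise, so that $f=f_{\mathcal I}+f_{\mathcal J}$.

The standing assumption of [6] is the null-space condition

$$\mathcal N(\mathbf A)\cap\mathcal N(\mathbf D_{\mathcal J})=\{\mathbf 0\}. \tag{H}$$

Let the $s$ columns of $\boldsymbol\Gamma$ be an orthonormal basis of $\mathcal N(\mathbf D_{\mathcal J})$. Under (H), the matrix $\mathbf K=\boldsymbol\Gamma^\top\mathbf A^\top\mathbf A\boldsymbol\Gamma$ is positive definite. We put $\boldsymbol\Gamma_{\mathcal J}=\boldsymbol\Gamma\mathbf K^{-1}\boldsymbol\Gamma^\top$ (zero if $s=0$). This matrix is positive semidefinite. Writing $\mathbf v=\boldsymbol\Gamma\boldsymbol\xi$ shows that

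$$\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\mathbf A\mathbf v=\mathbf v\qquad\text{for all }\mathbf v\in\mathcal N(\mathbf D_{\mathcal J}). \tag{5}$$

Suppose that $\mathbf x^\star$ has support $\mathcal I$. For $n\in\mathcal I$, write $\mathbf D_{[n]}\mathbf x^\star=(d_{1,n},d_{2,n})^\top$, and let $r_n>0$ be its norm. The Hessian of the Euclidean norm at this vector is

$$r_n^{-3}\begin{bmatrix}d_{2,n}^2&-d_{1,n}d_{2,n}\\-d_{1,n}d_{2,n}&d_{1,n}^2\end{bmatrix}.$$

Hence the convex function $f_{\mathcal I}$ is smooth near $\mathbf x^\star$, with positive semidefinite Hessian

$$\mathbf Q:=\nabla^2f_{\mathcal I}(\mathbf x^\star)=\mathbf D_{\mathcal I}^\top\mathbf S^\star\mathbf D_{\mathcal I},\qquad \mathbf S^\star=\begin{bmatrix}\mathrm{diag}(d_{2,n}^2r_n^{-3})&-\mathrm{diag}(d_{1,n}d_{2,n}r_n^{-3})\\-\mathrm{diag}(d_{1,n}d_{2,n}r_n^{-3})&\mathrm{diag}(d_{1,n}^2r_n^{-3})\end{bmatrix}. \tag{6}$$

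### 2.2. Three lemmas

**Lemma 2.1** *For every $\mathbf y$, problem (2) has a minimizer, and all its minimizers give the same fit $\widehat{\boldsymbol\mu}(\mathbf y)$. The map $\widehat{\boldsymbol\mu}$ is 1-Lipschitz.*

**Lemma 2.2** *Let $\mathcal J$ satisfy* (H)*, and let $\mathbf x$ be a minimizer of (2) with $\mathbf D_{[n]}\mathbf x\ne\mathbf 0$ for all $n\in\mathcal I$. Then*

$$\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\mathbf A\mathbf x+\lambda\boldsymbol\Gamma_{\mathcal J}\nabla f_{\mathcal I}(\mathbf x)=\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\mathbf y. \tag{7}$$

**Lemma 2.3** *Let $E\subseteq\mathbb R^M$ be any set. Every $\mathbf y\in E$ outside a null set has the following property: two maps that are differentiable at $\mathbf y$, and agree at the points of $E$ near $\mathbf y$, have the same Jacobian at $\mathbf y$.*

**Remark 1:** The set $E$ need not be open, or even measurable. This is why we need no information about where the support changes.

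## 3. MAIN RESULTS

### 3.1. The DOF formula

**Theorem 3.1** *Fix $\mathbf A$ and $\lambda>0$. For almost every $\mathbf y\in\mathbb R^M$, the fit is differentiable at $\mathbf y$, and every minimizer $\mathbf x^\star$ of (2) whose cosupport $\mathcal J$ satisfies* (H) *gives*

$$\widehat{\mathrm{df}}=\mathrm{Tr}\Big(\big(\mathbf I_N+\lambda\boldsymbol\Gamma_{\mathcal J}\mathbf D_{\mathcal I}^\top\mathbf S^\star\mathbf D_{\mathcal I}\big)^{-1}\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\mathbf A\Big). \tag{8}$$

**Remark 2:** This is [6, Theorem 3.1], except that the off-diagonal blocks of $\mathbf S^\star$ are printed there with a plus sign. With that sign the formula is false (Section 4.1). The statement in [6] also has no quantifier on $\mathbf y$, and an exceptional set is unavoidable (Section 4.2).

**Remark 3:** If for almost every $\mathbf y$ some minimizer satisfies (H), then (8) can be inserted in (4) to give an unbiased risk estimate.

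The derivation in [6] presupposes that the minimizer has a Jacobian. Under that hypothesis no observation has to be excluded.

**Proposition 3.1** *Let $\mathbf x(\mathbf y)$ be a minimizer of (2) for each $\mathbf y$ near $\mathbf y_0$. Suppose that $\mathbf x(\cdot)$ is differentiable at $\mathbf y_0$ and that the cosupport of $\mathbf x^\star=\mathbf x(\mathbf y_0)$ satisfies* (H)*. Then (8) holds at $\mathbf y_0$.*

The upper bound of [6, Corollary 3.1] follows as well.

**Corollary 3.1** *Under* (H)*, whenever (8) holds,*

$$\widehat{\mathrm{df}}=\mathrm{Tr}\big((\mathbf K+\lambda\boldsymbol\Gamma^\top\mathbf Q\boldsymbol\Gamma)^{-1}\mathbf K\big)\le\mathrm{nullity}(\mathbf D_{\mathcal J}). \tag{9}$$

### 3.2. A special case: injective designs and denoising

If $\mathbf A$ is injective, then (H) is automatic and $\mathbf x^\star=(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top\widehat{\boldsymbol\mu}$. By Proposition 3.1, formula (8) then holds at every point where the fit is differentiable. For denoising, $\mathbf A=\mathbf I_N$ gives $\mathbf K=\mathbf I_s$, and (9) becomes the formula of [6, Proposition 3.1] with the corrected $\mathbf S^\star$:

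$$\widehat{\mathrm{df}}=\mathrm{Tr}\big((\mathbf I_s+\lambda\boldsymbol\Gamma^\top\mathbf D_{\mathcal I}^\top\mathbf S^\star\mathbf D_{\mathcal I}\boldsymbol\Gamma)^{-1}\big). \tag{10}$$

## 4. EXAMPLES AND DISCUSSIONS

Both examples use forward differences, set to zero at the image border.

### 4.1. The sign in $\mathbf S^\star$

Consider denoising a $2\times2$ image with $\lambda=\sqrt2$. Here

$$f(\mathbf x)=\sqrt{(x_2-x_1)^2+(x_3-x_1)^2}+|x_4-x_2|+|x_4-x_3|.$$

This function is smooth near $\mathbf x^\star=(0,1,1,2)^\top$, which is the minimizer for $\mathbf y=\mathbf x^\star+\lambda\nabla f(\mathbf x^\star)$. Near this $\mathbf y$, the fit is the inverse of $\mathbf x\mapsto\mathbf x+\lambda\nabla f(\mathbf x)$. We have $\lambda\nabla^2f(\mathbf x^\star)=\frac12\mathbf v\mathbf v^\top$ with $\mathbf v=(0,1,-1,0)^\top$. The true divergence is therefore $3+\frac12$, in agreement with (10), where $\boldsymbol\Gamma=\mathbf I_4$.

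The plus sign replaces $\mathbf v$ by $(-2,1,1,0)^\top$ and gives $3+\frac14$. By continuity, the discrepancy persists on an open set of observations.

### 4.2. The exceptional set

Consider a $1\times4$ image with $\lambda=1$. Put $u_n=x_{n+1}-x_n$, so that $f(\mathbf x)=|u_1|+|u_2|+|u_3|$, and let

$$\mathbf A\mathbf x=\big(x_1,\ u_1+\tfrac12u_3,\ u_2+\tfrac12u_3\big)^\top.$$

The least value of $f$ subject to $\mathbf A\mathbf x=\mathbf m$ is $|m_2|+|m_3|$. So the fit keeps $y_1$ and soft-thresholds $y_2$ and $y_3$. In particular, it has no Jacobian when $|y_2|=1$.

At $\mathbf y=(0,2,2)^\top$ the fit is smooth, with divergence 3. One minimizer is $\mathbf x^\star=(0,0,0,2)^\top$. It satisfies (H), with $s=2$ and $\mathbf Q=\mathbf 0$, so the right side of (8) equals 2. For general $\mathbf A$, the null set in Theorem 3.1 must therefore be allowed to contain points where the fit is differentiable.

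## 5. PROOFS

### 5.1. Proof of Lemma 2.1

The objective is a continuous, coercive function of $(\mathbf A\mathbf x,\mathbf D_1\mathbf x,\mathbf D_2\mathbf x)$. This triple ranges over a closed subspace, so the minimum is attained.

Let $\mathbf x,\mathbf x'$ be minimizers for $\mathbf y,\mathbf y'$. Compare $\mathbf x$ with $\mathbf x+t(\mathbf x'-\mathbf x)$, use the convexity of $f$, and let $t\downarrow0$. This gives

$$\langle\mathbf y-\mathbf A\mathbf x,\ \mathbf A\mathbf x'-\mathbf A\mathbf x\rangle\le\lambda f(\mathbf x')-\lambda f(\mathbf x).$$

Adding the same inequality with the roles exchanged yields $\|\mathbf A\mathbf x'-\mathbf A\mathbf x\|^2\le\langle\mathbf y'-\mathbf y,\mathbf A\mathbf x'-\mathbf A\mathbf x\rangle$. Hence $\|\mathbf A\mathbf x'-\mathbf A\mathbf x\|\le\|\mathbf y'-\mathbf y\|$, and the case $\mathbf y'=\mathbf y$ gives uniqueness of the fit. ■

### 5.2. Proof of Lemma 2.2

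On the affine space $\mathbf x+\mathcal N(\mathbf D_{\mathcal J})$, the term $f_{\mathcal J}$ is constant and $f_{\mathcal I}$ is smooth near $\mathbf x$. Minimality therefore gives $\boldsymbol\Gamma^\top\big(\mathbf A^\top(\mathbf A\mathbf x-\mathbf y)+\lambda\nabla f_{\mathcal I}(\mathbf x)\big)=\mathbf 0$. Multiply by $\boldsymbol\Gamma\mathbf K^{-1}$. ■

### 5.3. Proof of Lemma 2.3

We use the distance-function argument familiar from the study of porous sets. We may assume $E\neq\emptyset$. The function $\rho=\mathrm{dist}(\cdot,E)$ is Lipschitz, so it is differentiable outside a null set. Let $\mathbf y\in E$ lie outside this set. Since $\rho$ attains its minimum $0$ at $\mathbf y$, we have $\rho(\mathbf y+\mathbf h)=o(\|\mathbf h\|)$. So for each $\mathbf h\neq\mathbf 0$ we can choose $\mathbf h'$ with $\mathbf y+\mathbf h'\in E$ and $\mathbf h'=\mathbf h+o(\|\mathbf h\|)$.

Let $F$ be the difference of the two maps, and let $\mathbf L$ be its Jacobian at $\mathbf y$. As $\mathbf h\to\mathbf 0$,

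$$\mathbf 0=F(\mathbf y+\mathbf h')-F(\mathbf y)=\mathbf L\mathbf h+o(\|\mathbf h\|).$$

Thus $\mathbf L=\mathbf 0$. ■

### 5.4. Proof of Theorem 3.1

By Lemma 2.1 and Rademacher's theorem, $\widehat{\boldsymbol\mu}$ is differentiable almost everywhere. There are finitely many cosupports, so it suffices to treat one set $\mathcal J$ satisfying (H). Let $E$ be the set of $\mathbf y$ for which some minimizer has cosupport $\mathcal J$. Define, on all of $\mathbb R^M$,

$$\mathbf z(\mathbf y)=\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\widehat{\boldsymbol\mu}(\mathbf y).$$

By (5), any minimizer $\mathbf x^\star$ with cosupport $\mathcal J$ equals $\mathbf z(\mathbf y)$. Together with (7), this gives two identities on $E$:

$$\widehat{\boldsymbol\mu}(\mathbf y)=\mathbf A\mathbf z(\mathbf y),\qquad \mathbf z(\mathbf y)+\lambda\boldsymbol\Gamma_{\mathcal J}\nabla f_{\mathcal I}\big(\mathbf z(\mathbf y)\big)=\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\mathbf y. \tag{11}$$

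Let $\mathbf y\in E$ be a point of differentiability of $\widehat{\boldsymbol\mu}$ outside the null set of Lemma 2.3. Then $\mathbf z$ has a Jacobian $\mathbf Z$ at $\mathbf y$, and $f_{\mathcal I}$ is smooth near $\mathbf z(\mathbf y)=\mathbf x^\star$. So all terms of (11) are defined near $\mathbf y$ and differentiable at $\mathbf y$. Lemma 2.3 gives

$$\mathbf J_{\mathbf y}(\widehat{\boldsymbol\mu})=\mathbf A\mathbf Z,\qquad(\mathbf I_N+\lambda\boldsymbol\Gamma_{\mathcal J}\mathbf Q)\,\mathbf Z=\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top. \tag{12}$$

The matrix $\boldsymbol\Gamma_{\mathcal J}\mathbf Q$ has the same eigenvalues as the positive semidefinite matrix $\mathbf Q^{1/2}\boldsymbol\Gamma_{\mathcal J}\mathbf Q^{1/2}$. Hence $\mathbf I_N+\lambda\boldsymbol\Gamma_{\mathcal J}\mathbf Q$ is invertible, and

$$\mathbf J_{\mathbf y}(\widehat{\boldsymbol\mu})=\mathbf A(\mathbf I_N+\lambda\boldsymbol\Gamma_{\mathcal J}\mathbf Q)^{-1}\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top.$$

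Taking the trace and using (6) gives (8). ■

### 5.5. Proof of Proposition 3.1

Let $\mathcal J$ be the cosupport of $\mathbf x^\star$, and let $\mathbf Z$ be the Jacobian of $\mathbf x(\cdot)$ at $\mathbf y_0$. The objective at $t\,\mathbf x(\mathbf y)$, $t>0$, is minimal at $t=1$. Differentiating in $t$ gives

$$\lambda f_{\mathcal J}(\mathbf x(\mathbf y))=\langle\mathbf y-\mathbf A\mathbf x(\mathbf y),\mathbf A\mathbf x(\mathbf y)\rangle-\lambda f_{\mathcal I}(\mathbf x(\mathbf y)).$$

The right side is differentiable at $\mathbf y_0$. The left side is nonnegative and vanishes at $\mathbf y_0$, so it is $o(\|\mathbf y-\mathbf y_0\|)$. Since $\|\mathbf D_{\mathcal J}\mathbf x\|\le f_{\mathcal J}(\mathbf x)$, we get $\mathbf D_{\mathcal J}\mathbf Z=\mathbf 0$. By (5), $\boldsymbol\Gamma_{\mathcal J}\mathbf A^\top\mathbf A\mathbf Z=\mathbf Z$.

As $\mathbf x(\cdot)$ is continuous at $\mathbf y_0$, Lemma 2.2 applies to $\mathbf x(\mathbf y)$, with this same $\mathcal J$, for all $\mathbf y$ near $\mathbf y_0$. Differentiating (7) and $\widehat{\boldsymbol\mu}=\mathbf A\mathbf x$ at $\mathbf y_0$ gives (12), and (8) follows as before. ■

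### 5.6. Proof of Corollary 3.1

Put $\mathbf C=\boldsymbol\Gamma^\top\mathbf Q\boldsymbol\Gamma$. From $(\mathbf I_N+\lambda\boldsymbol\Gamma_{\mathcal J}\mathbf Q)\boldsymbol\Gamma=\boldsymbol\Gamma\mathbf K^{-1}(\mathbf K+\lambda\mathbf C)$ we obtain

$$(\mathbf I_N+\lambda\boldsymbol\Gamma_{\mathcal J}\mathbf Q)^{-1}\boldsymbol\Gamma_{\mathcal J}=\boldsymbol\Gamma(\mathbf K+\lambda\mathbf C)^{-1}\boldsymbol\Gamma^\top.$$

So (8) equals $\mathrm{Tr}\big((\mathbf K+\lambda\mathbf C)^{-1}\mathbf K\big)=\sum_{i=1}^s(1+\lambda c_i)^{-1}\le s$, where the $c_i\ge0$ are the eigenvalues of $\mathbf K^{-1/2}\mathbf C\mathbf K^{-1/2}$. ■

## 6. CONCLUSIONS

Under the null-space condition (H), the sign-corrected DOF formula of Xue and Blu holds for almost every observation. It follows from the optimality condition and Rademacher's theorem, applied to the fit and to finitely many distance functions.

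The proof is short because it computes the Jacobian without showing that the support is locally constant. Local stability, and more general losses and penalties, are treated by the theory of [7], which we do not replace.
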